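# Nearly exponential lower bounds and integrality gaps for DAG-like Lovász-Schrijver procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lovász-Schrijver procedure tightens the linear relaxation of a zero-one program one cut at a time. In the DAG-like model, a cut that has been derived can be reused for free. We prove that constant integrality gaps survive $\exp(\Omega(N/\log^2N))$ cuts in this model, where $N$ is the number of variables. The cuts may be semidefinite, may have any rank and any real coefficients, and may be mixed with Gomory-Chvátal cuts.

For the usual relaxations, on suitable bounded-degree instances, the gap is $13/12-\varepsilon$ for vertex cover and an arbitrarily large constant for independent set. For every $k\ge4$, it is $2-\varepsilon$ for max-$k$-XOR and $2^k/(2^k-1)-\varepsilon$ for max-$k$-SAT, and these two values are optimal. This answers a question of Pitassi and Segerlind, who proved gaps for tree-like derivations and asked for DAG-like ones.

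The proof measures the assignments that violate each cut, using a signed measure that is almost positive. A removal lemma keeps the errors from compounding along a deep derivation.

## 1 Introduction

The matrix cuts of Lovász and Schrijver [11] give a general way to strengthen a linear relaxation. One multiplies known inequalities by literals, adds squares, and keeps the linear consequences. A few rounds of the semidefinite version, $LS_+$, capture several of the best known approximation algorithms. Lower bounds for $LS_+$ therefore give unconditional limits on a broad class of algorithms.

### 1.1 Counting cuts

Most of these lower bounds concern *rank*, the number of rounds [2, 21]. A cutting-plane algorithm, however, does not compute whole rounds. It selects a few cuts, stores them, and derives further cuts from them. With polynomially many cuts it can exceed every possible rank lower bound.

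Pitassi and Segerlind [19] proposed counting the cuts. They proved that gaps for max-$k$-SAT, max-$k$-XOR and vertex cover survive *tree-like* derivations of size $2^{\Omega(N)}$, in which a cut must be derived again for each use. Their main open question concerns the *DAG-like* model, in which each cut is paid for once. They singled out integrality gaps for vertex cover and max-$k$-SAT, for which no size bound was known under any of the Lovász-Schrijver operators.

### 1.2 Summary of results

**Theorem 1.1.** *Fix $\varepsilon>0$ and $k\ge4$. For each problem below there are $\beta>0$ and arbitrarily large instances with the following properties. The relaxation of Section 7 has $N$ variables, each in $O(1)$ constraints. Every DAG-like tightening by at most $\exp(\beta N/\log^2N)$ $LS_+$ cuts and Gomory-Chvátal cuts has integrality gap at least*

1. *$13/12-\varepsilon$ for vertex cover;*
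2. *$1/\varepsilon$ for independent set;*
3. *$2-\varepsilon$ for max-$k$-XOR;*
4. *$2^k/(2^k-1)-\varepsilon$ for max-$k$-SAT.*

The instances have $O(N)$ constraints, and the bound excludes $2^{N^c}$ cuts for every $c<1$. All four parts follow from Theorem 3.2, which applies to any system of local constraints built from several pseudorandom players and one random hub.

The proof assigns to each inequality the signed measure of the configurations that violate it. One $LS_+$ step raises this measure from $\epsilon$ to at most $\epsilon^c$, whatever the coefficients (Lemma 5.1). Deleting a tiny fraction of the states of the hub and of each player brings it back to $\epsilon$ (Lemma 4.2). Only the deleted fractions accumulate, and they do so additively.

### 1.3 Comparisons with previous work

Dash [3] proved exponential bounds for DAG-like $LS_0$ refutations. Sheshadri [22] recently proved such bounds for DAG-like $LS_+$, of the form $\exp(N^{1/3-\varepsilon})$, for explicit 4-CNFs. Those results concern exact unsatisfiability. We know of no published integrality gap for DAG-like size.

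The tree-like results of [19] remain stronger in their own model. They have no logarithmic loss, give $7/6$ for vertex cover, and treat uniformly random constraint satisfaction instances with $k\ge5$. Their XOR relaxation also forces the indicator of a satisfied equation to equal one. Our result is for the relaxation that only bounds the indicator from above.

Kothari and Lin [10] and Pelleriti and Pokutta [18] proved nearly exponential and exponential bounds for semidefinite extended formulations. Such a formulation is fixed before the instance is seen, whereas cuts are chosen afterwards. We use an idea from each paper. Evaluating a truncated noise kernel on strings with bounded independence comes from [18]. Lemma 3.4 adapts the recursive sum-of-squares decomposition of [10] to erasures.

Splitting an inequality among players goes back to feasible interpolation [20]. Deleting a few rows and columns at each line is used in [6]. Lemma 4.1 is a relative of the removal lemma of Friedgut and Regev [5], but we need polynomial bounds and a signed measure. The potential in Section 5 extends the density-restoring argument of [7].

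### 1.4 Outline

Section 2 gives background. Section 3 states the general theorem and constructs the measure. Sections 4 and 5 prove the two main lemmas, and Section 6 combines them. Section 7 derives the integrality gaps, and Section 8 lists open problems. Two analytic lemmas are proved in the Appendix.

## 2 Background

### 2.1 DAG-like derivations

The variables are $Y_1,\dots,Y_N$. A *literal* is $Y_v$ or $1-Y_v$. Every system of hypotheses includes $0\le Y_v\le1$.

**Definition 2.1.** An affine inequality $\ell\ge0$ is an *$N_+$-cut* from inequalities $\ell_i\ge0$ if there is a polynomial identity
$$\ell=\sum_{i,\lambda}\alpha_{i,\lambda}\,\lambda\,\ell_i+\sum_kh_k^2+\sum_v\nu_v(Y_v^2-Y_v).\tag{1}$$
Here $\lambda$ ranges over literals, $\alpha_{i,\lambda}\ge0$, the $\nu_v$ are real, and the $h_k$ are affine.

A *derivation* is a sequence of inequalities. Each is an $N_+$-cut from the hypotheses and earlier lines, or is implied on $\{0,1\}^N$ by two of them. The *size* is the number of derived lines. A *tightening* adds all these lines to the relaxation.

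Nonnegative linear combinations are $N_+$-cuts, so a Gomory-Chvátal cut costs two lines. The *integrality gap* is the ratio between the fractional and the zero-one optimum, taken so that it is at least one.

### 2.2 Erasures

Let $z$ be uniform in $\{\pm1\}^m$, and give each coordinate an independent uniform time in $[0,1]$. Let $z^a$ be $z$ with zeros in the coordinates whose time is below $a$. These strings form a Markov chain, and $z^0=z$.

A function on $\{0,\pm1\}^m$ has *degree at most $d$* if, for each fixed pattern of zeros, it is a polynomial of degree at most $d$ in the signs. Conditional expectation from one level to another does not increase degree. We write $z_S=\prod_{i\in S}z_i$.

For finite random variables $(\xi,\xi')$, put $U\phi=\mathbb E[\phi(\xi)\mid\xi']$. Let $\rho$ be the $L^2$ norm of $U$ on functions of mean zero. The pair is *connected* if its support is a connected bipartite graph. In that case $\rho<1$.

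**Fact 2.2** (hypercontractivity [15, Chapter 10]). *Suppose each value of $\xi$ has probability at least $p$, and that $1<s\le2$ and $\rho^2\le(s-1)p^{2/s-1}$. Then $\|U^{\otimes m}\phi\|_2\le\|\phi\|_s$.*

By duality, for $0\le a<\eta<1$ there is $q>2$ such that
$$\|\mathbb E[f(z^\eta)\mid z^a]\|_q\le\|f\|_2\quad\text{for all }f.\tag{2}$$

**Fact 2.3** (tensorization [1]). *Suppose a channel multiplies relative entropy with respect to a distribution $\pi$ by at most $\kappa$. Then $m$ independent uses of it multiply relative entropy with respect to $\pi^m$ by at most $\kappa$.*

## 3 Hub systems and a signed measure

### 3.1 The general theorem

**Definition 3.1.** Fix integers $r,D$ and $0<\eta\le1/2$. A *hub system* consists of the following.

1. The hub holds a uniform string $x^0=z\in\{\pm1\}^m$.
2. Player $j\in[r]$ holds a random string $x^j$ with law $\mu_j$, made of a *view* $v^j\in\{0,\pm1\}^m$ and some *private bits*. The view is obtained from a $2T$-wise uniform string of signs, where $T\ge m/D$, by erasing each entry with probability $\eta$. The erasures are independent of each other and of that string.
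3. Given any values of the other coordinates of $x^j$, each coordinate takes each of its two or three values with probability at least $1/D$.

A *configuration* is any tuple $(z,x^1,\dots,x^r)$. A *site* is either a private bit or a tuple $(z_i,v_i^1,\dots,v_i^r)$. A state of such a tuple is *legal* if every $v_i^j$ lies in $\{0,z_i\}$. Both states of a private bit are legal. A configuration is legal if all its sites are.

4. There are $N$ zero-one variables, with $m/D\le N\le Dm$. A *plain* variable is a hub bit or a private bit, and different plain variables use different bits. A *gated* variable is the product of a private bit, its gate, and a Boolean function of other coordinates of the same player. No other variable reads the gate. Each variable reads at most $D$ sites, and each site is read by at most $D$ variables.

Each variable depends on one of the strings $x^j$. Let $\bar Y_v$ be its expectation under the law of that string. A *box* is a set of configurations of the form $Z\times X_1\times\dots\times X_r$.

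**Theorem 3.2.** *For all $r,D,\eta$ there is $\beta>0$ such that the following holds for large $N$. Let $\mathcal B_0$ be a box whose sides have probability at least $1-e^{-N/D}$. Suppose each hypothesis either holds throughout $\mathcal B_0$, or has at most $D$ variables and holds at all legal configurations. If $c^TY\le b$ has a derivation of size at most $\exp(\beta N/\log^2N)$, then*
$$c^T\bar Y\le b+\exp(-\beta N/\log^2N)\,\|c\|_1 .$$

Until Section 7, constants depend only on $r,D,\eta$, and $N$ is large. A quantity is *tiny* if it is $\exp(-\Omega(N/\log^2N))$.

### 3.2 Construction of the measure

We would like to couple the players so that all sites are legal. In our applications no such coupling exists, so we construct a signed substitute.

Suppose the values of $\xi'$ carry a measure-preserving involution, such as a change of sign. The degree-$d$ part of a function of $m$ copies of $\xi'$ is the sum of its components that are odd in exactly $d$ coordinates.

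**Lemma 3.3** (proof in Appendix). *Let $(\xi,\xi')$ be connected and let $q\ge2$ be even. For every $t$ there is an operator $W$ that multiplies the degree-$d$ part by a real number $w_d$, such that*
$$\|(W-1)U^{\otimes m}\phi\|_q\le Ce^{-ct}\|\phi\|_q .$$
*Moreover $w_0=1$, $|w_d|\le(t+1)2^d$, and $w_d=0$ for $d>t$. The constants are uniform over compact families of laws with the same support.*

**Lemma 3.4** (after [10], proof in Appendix). *Fix $0\le a<a'\le\eta$. For every function $h$ with values in $[0,1]$, there is $P\ge0$ of degree at most $T/2$ such that $\|\mathbb E[h(z^a)\mid z^{a'}]-P\|_4$ is tiny.*

Fix a player, and let $g$ be a function of its string. Define $g^\circ$ to be the function of degree at most $T$ such that
$$\mathbb E[g^\circ(z^\eta)P(z^\eta)]=\mathbb E_\mu[g(x)P(v)]\quad\text{whenever }\deg P\le T.\tag{3}$$
Functions of degree at most $2T$ have the same mean under $v$ and under $z^\eta$. Hence $1^\circ=1$ and $\|g^\circ\|_2\le\|g\|_2$. Put
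$$\bar g(z)=\mathbb E[g^\circ\mid z]=\sum_{|S|\le T}\mathbb E_\mu[g\,v_S]\,z_S .$$

**Lemma 3.5.** *Fix $a<\eta$. If $0\le g\le1$, then $\mathbb E[g^\circ\mid z^a]$ is at tiny $L^2$ distance from a function with values in $[0,1]$.*

*Proof.* Let $h$ indicate the set where $\mathbb E[g^\circ\mid z^a]$ is negative, and take $P$ from Lemma 3.4 with $a'=\eta$. Up to a tiny error, $\mathbb E[g^\circ h]$ equals $\mathbb E[g^\circ P]$, which is nonnegative by (3). So the negative part is tiny in $L^1$. By (2) it is bounded in some $L^q$ with $q>2$, and therefore it is tiny in $L^2$. Now apply the same argument to $1-g$. ∎

Take $W$ from Lemma 3.3 for the pair $(z_i^{\eta/2},z_i)$, with $q=2r$ and $t=\lfloor cN/\log^2N\rfloor$. Put $\tilde g=W\bar g$. Define a signed measure $K$ on configurations by multilinearity:
$$K\Big(f(z)\prod_jg_j(x^j)\Big)=\mathbb E_z\Big[f(z)\prod_j\tilde g_j(z)\Big].$$
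It has total mass one, and its marginal on each $x^j$ is the true law of $x^j$.

Hypercontractivity gives $\|W\|_{2\to2r}\le C^t$. Let $0\le g\le1$, and let $G$ be the function that Lemma 3.5 gives at level $\eta/2$. If $c$ is small enough, $\tilde g$ is at tiny $L^{2r}$ distance from $W\mathbb E[G\mid z]$, and hence from $\mathbb E[G\mid z]$. Let $\hat g$ denote $\bar g$ clipped to $[0,1]$. For functions with values in $[0,1]$, Hölder's inequality now gives
$$K\Big(f\prod_jg_j\Big)=\mathbb E\Big[f\prod_j\hat g_j\Big]\pm\text{tiny}.\tag{4}$$

### 3.3 Sets on which the measure is almost positive

A *zero-sum set* has the form $\{\sum_{j=0}^r\phi_j(x^j)=0\}$, where the $\phi_j$ take values in a real vector space. Boxes are zero-sum sets, and so are intersections of zero-sum sets.

The *cost* of a set is the least total weight with which its indicator can be written as a nonnegative combination of indicators of zero-sum sets. Its *complexity* $M(\Omega)$ is its cost plus the cost of its complement. A Boolean combination of two sets has complexity at most the product of their complexities.

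**Lemma 3.6.** *Zero-sum sets have complexity $O(1)$. A comparison $\{\sum_j\phi_j(x^j)<0\}$, with integers $|\phi_j|\le2^{N^2}$, has complexity $O(N^2)$.*

*Proof.* Let $\Omega$ be a zero-sum set. Choose a Haar-random homomorphism $\chi$ from the group generated by the values of the $\phi_j$ to $\mathbb R/\mathbb Z$. It maps each nonzero element to a uniform point. Let $I$ be an arc centered at zero, and choose $\theta_0,\dots,\theta_r$ uniformly subject to $\sum\theta_j=\theta$. Consider the random box $\{\chi(\phi_j)-\theta_j\in I\text{ for all }j\}$. Its expected indicator is
$$\Phi(\theta)1_\Omega+|I|^{r+1}(1-1_\Omega),\qquad\Phi=1_I^{*(r+1)}.\tag{5}$$
For $\theta=1/2$ and $|I|=1/(r+2)$ we have $\Phi(\theta)=0$. So the complement of $\Omega$ has bounded cost.

For a comparison we scan the bits from the top, as in [14]. Put $S_i=\sum_j\lfloor\phi_j/2^i\rfloor$. For $i=N^2+1$ this lies in $[-r-1,0]$. Also $2S_i\le S_{i-1}\le2S_i+r+1$. Once the sequence leaves the interval it never returns, and its sign is decided. Partition the configurations by the least $i$ with $S_i$ in the interval, by $S_i$, and by $S_{i-1}$ if $i>0$. This gives $O(N^2)$ zero-sum sets, each of which decides the comparison. ∎

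Every threshold function on $\{0,1\}^N$ has integer weights with $O(N\log N)$ bits [13]. Thus every linear inequality in $Y$ defines a set of complexity $O(N^2)$, whatever its coefficients.

**Lemma 3.7.** *There are a constant $c_1>0$ and a tiny $\delta$ such that, for every set $\Omega$ and every state $\alpha$ of a site:*

1. *$K(\Omega)\ge-M(\Omega)\delta$.*
2. *If $\alpha$ is illegal, then $|K(\Omega\cap\alpha)|\le M(\Omega)\delta$.*
3. *If $\alpha$ is legal and $\Omega$ does not depend on that site, then $K(\Omega\cap\alpha)\ge c_1K(\Omega)-M(\Omega)\delta$.*

*Proof.* By (4), every box has measure at least $-\delta'$, with $\delta'$ tiny. Use (5) with $\theta=0$ and $|I|^{r+1}=\delta'$. Since $\Phi(0)\ge(|I|/r)^r$, every zero-sum set has measure at least $-O(|I|)$. This proves part 1.

The same argument applies to the signed measure $K(\,\cdot\cap\alpha)-c_1K(\cdot)$ on the remaining sites. It is therefore enough to prove part 3 for boxes. The relations below hold up to tiny errors in $L^2$.

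Let $g$ take values in $[0,1]$ and not depend on the site. Let $\sigma$ be a value of the player's coordinate at the site, and let $\pi\ge1/D$ be its conditional probability given the other coordinates. If the site is a private bit, Lemma 3.5 gives $\overline{g1_\sigma}=\overline{g\pi}\ge\bar g/D$.

If the site is hub coordinate $i$, write $\mathbb E_i$ for the average over $z_i$. Comparing Fourier coefficients gives
$$\overline{g1_\sigma}=(1+\sigma z_i)\,\mathbb E_i\overline{g\pi}.\tag{6}$$
The only error here comes from sets of size $T$, and it has norm at most $(1-\eta)^{T/2}$ by Bessel's inequality. At a legal state the right side is at least $\mathbb E_i\bar g/D$. Also $\bar g\le2\mathbb E_i\bar g$. Substituting into (4) proves part 3 with $c_1=\frac12(2D)^{-r}$.

At an illegal state, one of the factors (6) vanishes, so $K(\alpha)$ is tiny. Part 2 follows by applying part 1 to $\alpha\cap\Omega$ and $\alpha\setminus\Omega$, and enlarging $\delta$. ∎

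By part 1, monotonicity and union bounds hold for $K$, up to $\delta$ times the product of the complexities involved. We use this without further comment.

Fix $\delta=\exp(-cN/\log^2N)$ large enough for Lemma 3.7, for (4), and for Lemmas 3.4 and 3.5 at the finitely many levels used below. Put $\epsilon_0=\delta^{c_0}$, where $c_0>0$ is a sufficiently small constant.

## 4 Removing rare violations

Put $\gamma=\eta/100$. We first treat one player together with the hub.

**Lemma 4.1.** *Let $a$ be a real function of a player's string $x$, with at most $2^N$ values. Let $\tau$ be any function of $z$, possibly infinite. Write*
$$\Omega(X,Z)=\{x\in X,\ z\in Z,\ a(x)<\tau(z)\}.$$
*Suppose $K(\Omega(X,Z))\le\theta$, where $\epsilon_0\le\theta\le e^{-\sqrt N}$. Then there are $X'\subseteq X$ and $Z'\subseteq Z$ with*
$$\mu(X\setminus X')+\Pr(Z\setminus Z')\le(2\theta)^\gamma,\qquad K(\Omega(X',Z'))\le3\epsilon_0 .$$

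The strategy is to delete rows and columns of large degree. If much measure remains, we transfer it to a true probability distribution and reach a contradiction by computing entropies at an intermediate erasure level.

*Proof.* Replacing $a$ and $\tau$ by ranks shows that $\Omega(X,Z)$ has complexity $O(N^2)$.

*Step 1: a staircase.* Partition $X$, in increasing order of $a$, into $M=O(\delta^{-1/10})$ bins $B_1,\dots,B_M$. Each bin is either a single level set of $a$ or is *small*, meaning of measure at most $\delta^{1/10}$. Let $J(z)$ be the number of bins lying entirely below $\tau(z)$.

The set $\Omega(X,Z)$ contains the staircase $\bigcup_iB_i\times\{z\in Z:J(z)\ge i\}$. The rest of it lies in the zero-sum set $\bigcup_{i\text{ small}}B_i\times\{J=i-1\}$. By Hölder's inequality and (2), the measure of the latter is at most
$$\Big(\sum_{i\text{ small}}\mu(B_i)^{q/2}\Big)^{1/q}+O(M\delta)\le\epsilon_0/2 .$$

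*Step 2: bounded degrees.* For $X'\subseteq X$ and $Z'\subseteq Z$, put
$$g_i=1_{B_i\cap X'},\qquad F_i(z)=1[z\in Z',\,J(z)\ge i],\qquad\epsilon=\sum_i\mathbb E[F_i\bar g_i].$$
Up to $O(M\delta)$, the number $\epsilon$ is the measure of the remaining staircase. Choose $X',Z'$ to minimize
$$\mu(X\setminus X')+\Pr(Z\setminus Z')+\max(\epsilon,\epsilon_0)^\gamma .$$
The minimum is at most $(2\theta)^\gamma$, so $\epsilon\le2\theta$. If $\epsilon\le2\epsilon_0$ we are done. Suppose not.

Put $d(z)=\sum_iF_i(z)\bar g_i(z)$. For $x\in B_i$, put $d(x)=\sum_{|S|\le T}\mathbb E[F_iz_S]\,v_S$. Deleting one point lowers $\epsilon$ by its probability times its degree $d$. Each point has probability $e^{-\Omega(N)}$, which is far below $\epsilon$. Minimality and the concavity of $\epsilon^\gamma$ therefore give
$$d\le\Lambda:=\epsilon^{1-\gamma}/\gamma\quad\text{on }X'\text{ and on }Z'.\tag{7}$$

*Step 3: a true distribution.* For a constant $b\in(\eta/2,\eta)$, write $u=z^{\eta/3}$, $w=z^{b/2}$, $y=z^b$ and $v=z^\eta$. Write $f\langle w\rangle=\mathbb E[f\mid w]$, and similarly for the other strings.

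Given $v$, the entries of $u$ at the zeros of $v$ are independent and uniform on three values. Their correlation with the entries of $y$ tends to zero as $b\to\eta$. Fix $b$ so that Fact 2.2 applies with $s=2/(2-\gamma)$. Interpolating between $L^1$ and $L^2$ gives, for every function $P\ge0$ of $u$ and every value of $v$,
$$\mathbb E\big[P\langle y\rangle^2\mid v\big]\le P\langle v\rangle^{2-2\gamma}\,\big(P^2\langle v\rangle\big)^\gamma.\tag{8}$$

Clip each $g_i^\circ\langle y\rangle$ to $[0,1]$, add $\delta$, and divide by the sum over $i$ wherever that sum exceeds one. Call the results $G_i(y)$. Then $G_i\ge\delta/2M$ and $\sum_iG_i\le1$. Lemma 3.5, applied to the $g_i$ and to their sum, gives $\|G_i-g_i^\circ\langle y\rangle\|_2=O(M\delta)$. Below, $\approx$ hides errors $O(M^2\delta)$, which are $o(\epsilon^2)$.

Let $\mathsf P$ be the probability distribution on $(I,z,w,y)$ proportional to
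$$F_I(z)\,G_I(y)\Pr(z,w,y).$$
Its normalizing constant is $\approx\epsilon$. Write $J=J(z)$ and $G_{\le j}=\sum_{i\le j}G_i$. In an expression such as $G_{\le J}\langle w\rangle$, the conditional expectation is taken under the erasure chain for a fixed index, and the random index is substituted afterwards.

We claim that
$$\mathbb E_{\mathsf P}\,G_{\le J}\langle z\rangle\le2\Lambda,\qquad\mathbb E_{\mathsf P}\,F_I\langle y\rangle\le2\Lambda^{1-\gamma}.\tag{9}$$

For the first bound, let $H=\sum_iF_i\,G_i\langle z\rangle$. The expectation equals $\mathbb EH^2/\mathbb EH$. Since $0\le H\le1$ and $\|H-d\|_2\approx0$, the bound follows from (7).

For the second, take $P_i\ge0$ approximating $F_i\langle u\rangle$ as in Lemma 3.4. By (3),
$$\sum_i\mathbb E\big[G_i\,F_i\langle y\rangle^2\big]\approx\sum_i\mathbb E_\mu\Big[g_i\,\mathbb E\big[P_i\langle y\rangle^2\mid v\big]\Big].$$
On the right, functions of $v$ are evaluated at the player's view. By (8) and Hölder's inequality, the right side is at most
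$$\Big(\sum_i\mathbb E_\mu\big[g_i\,P_i\langle v\rangle^2\big]\Big)^{1-\gamma}\Big(\sum_i\mathbb E_\mu\big[g_i\,P_i^2\langle v\rangle\big]\Big)^\gamma .$$
The second sum is $\approx\sum_i\mathbb E[G_iF_i\langle u\rangle^2]\le(1+o(1))\epsilon$.

For the first sum, note that the polynomial defining $d$ on $B_i$ is the projection of $F_i\langle v\rangle$ to degree $T$. It is thus within $\delta$ of $P_i\langle v\rangle$ in $L^2$, and by bounded independence also in $L^2(\mu)$. Since $P_i\ge0$, (7) bounds the first sum by $(1+o(1))\Lambda\epsilon$. This proves (9).

*Step 4: entropy.* Write $\mathcal E[f]=\mathbb E_{\mathsf P}\ln(1/f)$.

Condition on $(I,y)$. The relative entropy of $z$ with respect to its law under the erasure chain is $\ln(1/F_I\langle y\rangle)$. The string $w$ reveals each missing sign with probability $1/2$, and this channel halves relative entropy. By Fact 2.3,
$$\mathcal E[F_I\langle y\rangle]-\mathcal E[F_I\langle w\rangle]\le\tfrac12\,\mathcal E[F_I\langle y\rangle].\tag{10}$$

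Now condition on $z$. The relative entropy of $y$ is at most $\ln(1/G_{\le J}\langle z\rangle)$. The string $w$ keeps each erasure of $y$ with probability $1/2$. This channel contracts by a factor strictly below $1/2$.

Indeed, let $\mathrm{kl}$ denote binary relative entropy. The function $\frac12\mathrm{kl}(p\|b)-\mathrm{kl}(p/2\|b/2)$ vanishes with its derivative at $p=b$. Its second derivative is $1/(2(1-p)(2-p))\ge1/4$. So it is at least $(p-b)^2/8\ge b(1-b)\,\mathrm{kl}(p\|b)/8$. Fact 2.3 gives
$$\mathcal E[G_{\le J}\langle z\rangle]-\mathcal E[G_{\le J}\langle w\rangle]\le\big(\tfrac12-\tfrac\eta{32}\big)\mathcal E[G_{\le J}\langle z\rangle].\tag{11}$$

Combining (9), (10) and (11) with Jensen's inequality,
$$\mathcal E\big[F_I\langle w\rangle\,G_{\le J}\langle w\rangle\big]\ge\big(1+\tfrac\eta{32}-2\gamma\big)\ln(1/\epsilon)-O(1).$$

On the other hand, put $F_{M+1}=0$ and condition all functions on $w$. Then
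$$\mathbb E_{\mathsf P}\frac1{F_IG_{\le J}}\le\frac2\epsilon\,\mathbb E\sum_{i\le j}\frac{G_i(F_j-F_{j+1})}{F_i\,G_{\le j}}\le\frac2\epsilon\,\mathbb E\sum_i\frac{G_i}{G_{\le i}}\le\frac2\epsilon\Big(1+\ln\frac{2M}\delta\Big),$$
where terms with $F_i=0$ are omitted. By Jensen's inequality, the same quantity $\mathcal E$ is at most $\ln(1/\epsilon)+O(\log N)$. Since $\ln(1/\epsilon)\ge\sqrt N-1$, this is a contradiction. ∎

**Lemma 4.2.** *Let $\mathcal B$ be a box and let $\ell$ be affine in $Y$. Suppose $K(\mathcal B\cap\{\ell<0\})\le\epsilon_0^c$ for a constant $c\in(0,1)$. Then one can delete sets of tiny probability from the sides of $\mathcal B$ so that every sub-box $\mathcal B'$ of the result satisfies $K(\mathcal B'\cap\{\ell<0\})\le4r\epsilon_0$.*

*Proof.* Write $\mathcal B=Z\times\prod_jX_j$ and $\ell=\sum_{j=0}^ra_j(x^j)$. Put $\theta=\epsilon_0^{c/2r}$. Let $g_{j,\tau}$ indicate $\{x\in X_j:a_j(x)\le\tau\}$. Let $\tau_j(z)$ be the least value $\tau$ of $a_j$ with $\tilde g_{j,\tau}(z)\ge\theta$, or $\infty$ if there is none.

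Let $Z^*$ consist of the $z\in Z$ with $a_0(z)+\sum_j\tau_j(z)<0$. The configurations of $\mathcal B$ with $z\in Z^*$ and all $a_j\le\tau_j(z)$ violate $\ell$. Their measure is at least $\theta^r\Pr(Z^*)$, so $\Pr(Z^*)\le2\theta^r$. Delete $Z^*$.

Every remaining violation lies in one of the $r$ sets $\{z\in Z,\ x^j\in X_j,\ a_j<\tau_j(z)\}$. Each has measure at most $\theta$, by the choice of $\tau_j$. Apply Lemma 4.1 to each and take a union bound. ∎

## 5 The effect of one semidefinite cut

**Lemma 5.1.** *There is a constant $c>0$ with the following property. Let $\mathcal B$ be a box, and let $\ell\ge0$ be an $N_+$-cut from premises with $K(\mathcal B\cap\{\ell_i<0\})\le4r\epsilon_0$. Then $K(\mathcal B\cap\{\ell<0\})\le\epsilon_0^c$.*

One would like to integrate (1) over the set where $\ell<0$. But the terms of (1) can be enormous, and then the errors in positivity swamp the conclusion. We pass to a subset on which the integral of each term is comparable to its maximum. This needs two preliminary lemmas.

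### 5.1 Restrictions and affine hulls

For a set $J$ of variables, a *$J$-restriction* $\omega$ gives legal states to all sites read by $J$. We identify $\omega$ with the box of its extensions. A variable is *free* if it is not constant on $\omega$. The *neighbors* of a variable are the at most $D^2$ variables that share a site with it.

We use the following property.

$(*)$ *For every free variable $v$, there are two legal configurations in $\omega$ that differ at a single site, read by $v$, and at which only $Y_v$ differs.*

For a gated variable, make its Boolean function true and flip the gate. For a plain variable, turn off all unfixed gates, erase all unfixed view entries, and flip its bit.

**Lemma 5.2** (after [16]). *There is a constant $c_2>0$ such that every affine subspace $H$ of codimension $d$ in the space of free variables satisfies*
$$K(\omega\cap\{Y\in H\})\le e^{-c_2d}K(\omega)+O(N\delta).$$

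*Proof.* Choose a nonzero affine function vanishing on $H$, and a variable $v$ occurring in it. Let $U$ be the set of unfixed sites read by neighbors of $v$. Pass to the functions vanishing on $H$ that involve no variable reading $U$, and repeat. Each step loses at most $D^4$ dimensions.

Listed in reverse order, this gives $h_1,\dots,h_s$ with $s\ge d/D^4$, and sets $U_i$ on which $h_1,\dots,h_{i-1}$ do not depend. By $(*)$ there are legal assignments $\alpha,\alpha'$ to $U_i$ for which $h_i|_\alpha-h_i|_{\alpha'}$ is a nonzero constant.

Let $E_i=\omega\cap\{h_1=\dots=h_i=0\}$. Then $E_{i-1}\setminus E_i$ contains the disjoint sets
$$E_{i-1}\cap\{h_i|_\alpha\ne0\}\cap\alpha\qquad\text{and}\qquad E_{i-1}\cap\{h_i|_\alpha=0\}\cap\alpha'.$$
By Lemma 3.7, their total measure is at least $c_1^{D^3}K(E_{i-1})-O(\delta)$. Induct on $i$. ∎

**Lemma 5.3.** *Fix $\Delta$ and put $c_3=1/(10\Delta^2)$. Let $\mathcal Y$ be a set of zero-one vectors with at most $N$ coordinates. Suppose its projection to every set $S$ of coordinates has affine dimension at least $(1-c_3)|S|$. Let $Q$ be a quadratic polynomial whose symmetric matrix $A$ has at most $\Delta$ nonzero entries per row. If $|Q|\le\Lambda$ on the convex hull of $\mathcal Y$, then all entries of $A$ have magnitude at most $N^{O(\log N)}\Lambda$.*

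*Proof.* Scale so that the largest magnitude of an entry is one. Fix $y_0\in\mathcal Y$. Taking a second difference at $y_0$ with steps $d/2$ and $d'/2$ gives $|d^TAd'|\le8\Lambda$ for all $d,d'\in\mathcal Y-y_0$.

Put $\xi=N^{-4-2/c_3}$, and let $S_k$ be the set of rows with an entry of magnitude at least $\xi^k$. Some $k\le\log_2N$ has $|S_{k+1}|\le2|S_k|$. Put $S=S_{k+1}$. Entries outside $S\times S$ are smaller than $\xi^{k+1}$, so
$$|d_S^TA_Sd_S'|\le8\Lambda+N^2\xi^{k+1}.$$
At least $|S_k|/\Delta^2$ rows of $S_k$ have pairwise disjoint supports. Hence $A_S$ has at least $5c_3|S|$ singular values of size at least $\xi^k$.

Let the columns of $B$ be a maximal independent family of the vectors $d_S$. Its singular values are at most $N$, and $\det B^TB\ge1$. So at most $c_3|S|$ of them are below $N^{-1/c_3}$. There is therefore a subspace of codimension at most $2c_3|S|$ whose unit vectors have the form $B\zeta$ with $\|\zeta\|_2\le N^{1/c_3}$.

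Compressing $A_S$ to this subspace changes it by a matrix of rank at most $4c_3|S|$. The compression thus has norm at least $\xi^k$, and
$$\xi^k\le N^{1+2/c_3}(8\Lambda+N^2\xi^{k+1}).$$
This gives $\Lambda\ge\xi^{k+1}$. ∎

For a nonempty set $\Omega$ of configurations, let $\dim\Omega$ be the affine dimension of $Y(\Omega)$. Consider the vectors $(1,Y)$ of its points, and the lattice of integer points in their span. Let $\mathrm{vol}\,\Omega$ be the largest index in this lattice of a sublattice generated by a basis chosen from those vectors.

By Hadamard's inequality, $1\le\mathrm{vol}\,\Omega\le(N+1)^{N+1}$. Extending an independent family multiplies its index by a positive integer. So $\mathrm{vol}$ is monotone under inclusion.

### 5.2 Proof of Lemma 5.1

We choose a large constant $C_0$, then a small constant $\kappa$, and finally $c$. Constants written $C$ do not depend on $\kappa$ or $c$. Put $L=c\ln(1/\epsilon_0)$, and suppose that $\Omega_0=\mathcal B\cap\{\ell<0\}$ has measure greater than $e^{-L}$.

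Call $(J,\omega,\Omega)$ *admissible* if $\omega$ is a $J$-restriction, $\Omega\subseteq\Omega_0\cap\omega$, and
$$\mathrm{size}:=|J|+\ln M(\Omega)\le5L/\kappa^2,\qquad K(\Omega)\ge e^{-L/\kappa^3}.$$
All sets used below have complexity $e^{O(L/\kappa^2)}$. Choose $c$ so small that the errors from Lemma 3.7 and from violated premises are at most $\sqrt{\epsilon_0}\le e^{-3L/\kappa^3}$. We call such errors *negligible*. By Lemma 3.7, each $J$-restriction in this range has measure at least $\frac12c_1^{D|J|}$.

Put $R=K(\Omega)/K(\omega)$. Let $\mathrm{codim}$ be the number of free variables minus $\dim\Omega$. Choose an admissible triple that maximizes
$$\Psi=\ln R+\kappa\Big(\mathrm{codim}-\frac{\ln\mathrm{vol}\,\Omega}{\sqrt N}\Big)-\kappa^2\,\mathrm{size}.$$

The triple with $J=\emptyset$ and $\Omega=\Omega_0$ has $\Psi\ge-2L$. Lemma 5.2 gives $R\le2e^{-c_2\,\mathrm{codim}}$. So the maximizer satisfies
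$$\mathrm{size}\le3L/\kappa^2,\qquad\mathrm{codim}\le CL,\qquad R\ge e^{-3L}.$$
In particular, it lies well inside the admissible range.

**Claim 1.** *Every legal assignment to the unfixed sites read by at most $C_0$ free variables occurs in $\Omega$. Moreover, on the free variables, $Y(\Omega)$ satisfies the hypothesis of Lemma 5.3 with $\Delta=D^2$.*

*Proof.* Let $S$ be a nonempty set of at most $L/\kappa^2$ free variables. For a legal assignment $\alpha$ to their unfixed sites, put $R_\alpha=K(\Omega\cap\alpha)/K(\omega\cap\alpha)$.

Passing to $(J\cup S,\omega\cap\alpha,\Omega\cap\alpha)$ lowers $\mathrm{codim}$ by at most $D^2|S|$. It does not raise $\mathrm{vol}$, and it raises $\mathrm{size}$ by at most $|S|+C$. Maximality gives
$$R_\alpha\le e^{C\kappa|S|}R.\tag{12}$$
If the new triple has too little measure to be admissible, (12) holds trivially.

Up to negligible errors, $R$ is the average of the $R_\alpha$ with weights $K(\omega\cap\alpha)/K(\omega)$. When $|S|\le C_0$ these weights are bounded below. So (12) forces every $R_\alpha\ge R/2$, which proves the first assertion. By $(*)$, any $C_0$ free variables are then affinely independent on $\Omega$.

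Now let $S$ be any set of more than $C_0$ free variables, and let $d$ be the codimension of the projection to $S$. Since $d\le\mathrm{codim}\le CL$, we may assume $|S|\le L/\kappa^2$. Multiply (12) by $K(\omega\cap\alpha)$ and sum over the $\alpha$ that put $Y_S$ in the affine hull of the projection. Lemma 5.2 gives $1\le2e^{C\kappa|S|-c_2d}$. Hence $d\le c_3|S|$ when $C_0$ is large and $\kappa$ is small. ∎

For a literal $\lambda$ of a free variable $v$, let $\mathcal L_\lambda$ consist of the affine functions of the free neighbors of $v$ that vanish at every legal configuration in $\omega$ with $\lambda=1$. We also allow $\lambda=1$, with $\mathcal L_1=\{0\}$. For an affine function $h$ of the free variables, put
$$\|h\|_\lambda=\min_{f\in\mathcal L_\lambda}\max_\Omega|h-f| .$$

**Claim 2.** *If $\sigma=e^{-2\sqrt N}\|h\|_\lambda$ is positive, then $K(\Omega\cap\{\lambda=1,\,|h|>\sigma\})\ge\kappa^2K(\Omega)$.*

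*Proof.* Suppose not. Let $\alpha$ range over the legal assignments to the unfixed sites of $v$. If $\lambda=1$, use only the empty assignment.

Let $S_\alpha$ be the set of free variables that $\alpha$ makes constant. They are independent on $\Omega$ by Claim 1, so $\dim(\Omega\cap\alpha)\le\dim\Omega-|S_\alpha|$. Thus $\mathrm{codim}$ does not drop. The argument for (12) now gives $R_\alpha\le e^{C\kappa^2}R$, and averaging gives $R_\alpha\ge(1-C\kappa^2)R$.

Fix $\alpha$ with $\lambda=1$. Write $h=\sum_ja_j(x^j)$ and put
$$\Omega'=\Omega\cap\alpha\cap\Big\{\Big|\sum_j\lfloor a_j/\sigma\rfloor\Big|\le r+2\Big\}.$$
The last set has complexity $O(1)$. It contains $\{|h|\le\sigma\}$ and is contained in $\{|h|\le C\sigma\}$. By our supposition, $K(\Omega')/K(\omega\cap\alpha)\ge(1-C\kappa^2)R$.

An increase in $\mathrm{codim}$, or a drop in $\mathrm{vol}$ by a factor $e^{\sqrt N}$, would add $\kappa$ to $\Psi$. That would outweigh the losses of order $\kappa^2$. Therefore
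$$\dim\Omega'=\dim\Omega-|S_\alpha|,\qquad\mathrm{vol}\,\Omega'\ge e^{-\sqrt N}\,\mathrm{vol}\,\Omega .$$

Take a basis attaining $\mathrm{vol}\,\Omega'$, and extend it by $|S_\alpha|$ points of $\Omega$ to a basis for the span of $\Omega$. By Cramer's rule, every point of $\Omega$ has coordinates of magnitude at most $e^{\sqrt N}$ in this basis.

The functions $Y_u-Y_u(\alpha)$, for $u\in S_\alpha$, vanish on $\Omega'$ and are independent on $\Omega$. Some combination $f_\alpha$ of them therefore agrees with $h$ at the added points. Then
$$\max_\Omega|h-f_\alpha|\le\sigma':=CNe^{\sqrt N}\sigma .$$
For $\lambda=1$ this is already a contradiction.

Otherwise fix one such assignment $\alpha_0$. Each $f_\alpha$ vanishes on $\omega\cap\alpha$, and $|f_{\alpha_0}-f_\alpha|\le2\sigma'$ on $\Omega$. By Claim 1, $|f_{\alpha_0}|\le2\sigma'$ at every legal configuration in $\omega$ with $\lambda=1$.

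These conditions involve only zero-one points in dimension at most $D^2$. Changing the coefficients of $f_{\alpha_0}$ by at most $C\sigma'$ thus puts it in $\mathcal L_\lambda$. So $\|h\|_\lambda\le C\sigma'<\|h\|_\lambda$, a contradiction. ∎

We now return to (1) and substitute the values of the variables that are not free. In each term $\lambda h$ with $h=\alpha_{i,\lambda}\ell_i$, replace $h$ by a function $h'=h-f$ attaining $\|h\|_\lambda$. The identity becomes
$$(-\ell)+\sum\lambda h'+\sum_kh_k^2=Q.\tag{13}$$
Here $Q$ is a combination of Boolean axioms and products $\lambda f$ with $f\in\mathcal L_\lambda$. So $Q$ vanishes at all legal configurations in $\omega$, and its matrix has at most $D^2$ nonzero entries per row.

Give the terms on the left of (13) the weights $\max_\Omega|\ell|$, $\max_\Omega|h'|$ and $\max_\Omega h_k^2$. Let $\Lambda$ be the total weight. It is positive, because $\ell<0$ on $\Omega$.

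Consider a term $\lambda h'$. At a point of $\Omega$ with $\lambda=1$ and $h'<0$, either the premise is violated or one of $O(1)$ sites is illegal. These points have negligible measure. Integrating over the level sets of $h'$ and using Claim 2, we find that $K(1_\Omega\lambda h')$ is at least $e^{-5\sqrt N}K(\Omega)$ times the weight of the term. The same holds for $-\ell$ and for each square. Hence
$$K(1_\Omega Q)\ge e^{-5\sqrt N}K(\Omega)\Lambda.\tag{14}$$

By (13), $|Q|\le\Lambda$ on the convex hull of $Y(\Omega)$. Lemma 5.3 bounds the quadratic coefficients of $Q$ by $N^{O(\log N)}\Lambda$. Since $Q$ vanishes at legal configurations, $(*)$ gives a bound of the same form for its other coefficients.

Let $\pi$ replace each illegal site state by a fixed legal one. On $\omega$ we have $Q=Q-Q\circ\pi$. For each monomial, this difference is a bounded combination of indicators of illegal assignments to $O(1)$ sites. By Lemma 3.7,
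$$|K(1_\Omega Q)|\le N^{O(\log N)}\sqrt{\epsilon_0}\,\Lambda .$$
This contradicts (14). ∎

## 6 The size bound

*Proof of Theorem 3.2.* We go through the derivation, shrinking the box $\mathcal B_0$. We maintain that every hypothesis and every processed line has a violation set of measure at most $4r\epsilon_0$ in every sub-box of the current box.

This holds at the start. Within $\mathcal B_0$, a hypothesis is violated only if one of at most $D^2$ specified sites is illegal.

The violation set of the next line has measure at most $\epsilon_0^c$ in the current box. For an $N_+$-cut this is Lemma 5.1, and for a consequence of two lines it is a union bound. Lemma 4.2 restores the invariant by deleting sets of tiny probability.

If $\beta$ is small, the total deleted probability, including the complement of $\mathcal B_0$, is at most $\exp(-3\beta N/\log^2N)$. The marginals of $K$ are the true laws, so
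$$K(c^TY>b)\le\exp(-2\beta N/\log^2N).$$
In particular, $b$ is at least the minimum of $c^TY$ on the cube. We also have $K(c^TY)=c^T\bar Y$, and the range of $c^TY$ has length $\|c\|_1$. Integrating over its level sets proves the theorem. ∎

## 7 DAG-size based integrality gaps

Let $b$ be the maximum of $c^TY$ over a tightening. By linear programming duality, $c^TY\le b$ can be derived in one more line. For a zero-one vector $c$, Theorem 3.2 then gives $b\ge c^T\bar Y-1$. To prove Theorem 1.1, it remains to find hub systems in which $c^T\bar Y$ is far above the zero-one optimum.

### 7.1 The underlying equations

Fix $k\ge4$ and a large integer $\Delta$, and put $m=\Delta n$. For large $n$ there is an $m\times n$ matrix $A$ over $\mathbb F_2$ with $k-1$ ones per row and $O(1)$ ones per column, in which any $\Omega(n)$ rows are independent.

To see this, choose $2m$ random rows. A set of $i$ rows with sum zero occupies at most $(k-1)i/2$ columns. The expected number of such sets is at most $(C(i/n)^{(k-3)/2})^i$. These bounds sum to $o(1)$ over $i\le c'n$ for a small constant $c'$. Now discard the rows that meet a column of weight above a large constant. With probability at least $1/2$, at least $m$ rows remain.

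For $i\in[m]$ and $j\in[r]$, consider the equation
$$(As^j)_i+z_i=b_i^j,\tag{15}$$
where the $b_i^j$ are independent random bits. We identify bits with signs. There are $rm$ equations in the $rn+m$ unknowns $s^1,\dots,s^r,z$.

Let $q$ be a constant dividing $\Delta$, and group each player's equations into blocks of $q$. Also choose, for each equation, a random one of the $2^{k-1}$ clauses that express it. Given $\varepsilon'>0$, take $r$ and $\Delta$ large. By Hoeffding's inequality and a union bound, there is a choice for which no assignment satisfies more than

- a fraction $1/2+\varepsilon'$ of the equations;
- a fraction $1-2^{-k}+\varepsilon'$ of the chosen clauses;
- a fraction $2^{-q}+\varepsilon'$ of the blocks.

We now define the players. Player $j$ has uniform private bits $s^j$. It forms its view from $As^j+b^j$ by flipping each entry with probability $\eta$ and then erasing each entry with probability $\eta$. It also has independent gates, each equal to one with probability $1-\eta$.

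Condition 2 of Definition 3.1 holds because small sets of rows are independent. Condition 3 holds because of the flips and the bounded column weights.

Call equation $(i,j)$ *good* if $v_i^j$ is not erased and equals $(As^j)_i+b_i^j$. This event depends on $O(1)$ coordinates of player $j$ and has probability $(1-\eta)^2$. At a legal configuration, every good equation is satisfied.

### 7.2 Max-$k$-XOR and max-$k$-SAT

The relaxation has a variable in $[0,1]$ for each unknown, and a variable $Y_C\in[0,1]$ for each constraint $C$. For each clause of $C$, it requires $Y_C$ to be at most the sum of the literals of that clause. The objective is $\sum_CY_C$.

The constraints are the equations (15) for max-$k$-XOR and the chosen clauses for max-$k$-SAT. Make the unknowns plain variables. Let $Y_C$ be its gate times the indicator that its equation is good.

The hypotheses hold at legal configurations, and the objective has value $(1-\eta)^3rm$ at $\bar Y$. Taking $\eta$ and $\varepsilon'$ small proves parts 3 and 4 of Theorem 1.1. A random assignment shows that these gaps are optimal. They equal Håstad's hardness thresholds [8].

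### 7.3 Independent set and vertex cover

Both problems use the edge relaxation. For independent set it is $Y_u+Y_v\le1$. Complementing all variables gives the relaxation for vertex cover and preserves derivations.

Take $k=4$. The graph of a list of constraints [4] has a vertex for each constraint and each satisfying assignment to its unknowns. Two vertices are adjacent when their assignments conflict. The independence number is the largest number of simultaneously satisfiable constraints. Our graphs have bounded degree, because each unknown occurs $O(1)$ times.

For independent set, use the blocks as constraints. The variable of a vertex equals one when its gate is on, all equations of its block are good, and its assignment agrees with the player's $s^j$ and view.

At a legal configuration these vertices form an independent set. The objective at $\bar Y$ is $(1-\eta)^{2q+1}rm/q$, while the optimum is at most $(2^{-q}+\varepsilon')rm/q$. Taking $q$ large, and then $\eta$ and $\varepsilon'$ small, proves part 2.

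For vertex cover, split each equation $s_1+s_2+s_3+z=b$, using a new unknown $t$, into
$$s_1+s_2+t=0,\qquad t+s_3+z=b .$$
The graph of these $2rm$ constraints has $N=8rm$ vertices. At most $(3/2+\varepsilon')rm$ of the constraints can be satisfied together. So every vertex cover has size at least $(13/2-\varepsilon')rm$.

Define the variables as before, with the player taking $t=s_1+s_2$. Their sum at $\bar Y$ is $2(1-\eta)^3rm$. The tightened relaxation therefore has a fractional cover of size at most $(6+6\eta)rm+1$. The ratio tends to $13/12$, which proves part 1. ∎

Pitassi and Segerlind showed, for rank in $LS_0$ and $LS$, that refuting the negation of an inequality can be much easier than deriving it. Our size bound holds for refutations too.

**Corollary 7.1.** *For every sufficiently small $\varepsilon>0$ there are arbitrarily large bounded-degree graphs, on $N$ vertices, whose vertex covers all have size at least $(13/16-\varepsilon)N$. Yet every refutation of the edge relaxation together with the inequality "the cover has size at most $(3/4+\varepsilon)N$" has size $\exp(\Omega(N/\log^2N))$.*

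*Proof.* The sum of a player's variables is a function of $O(N)$ independent bits, each of bounded effect. It is therefore within $\varepsilon N/2r$ of its mean with probability $1-e^{-\Omega(N)}$. Let $\mathcal B_0$ be the product of these events. For small $\eta$, the added inequality holds throughout $\mathcal B_0$. Apply Theorem 3.2 to $0\le-1$. ∎

## 8 Discussion

The factor $13/12$ falls short of the tree-like factor $7/6$ of [19] and of the NP-hardness threshold $2$ of [17]. For the constraint satisfaction problems, the optimal gaps at $k=3$ are not covered. Our proof depends on a hub with a true probability distribution, from which arbitrary small sets may be deleted. A removal lemma for players who share only a pseudo-distribution would be the natural next step for both questions.

The factor $\log^2N$ comes from Lemma 3.4. Pelleriti and Pokutta [18] obtain a linear exponent for bit-flip noise, and it is natural to ask whether the same is possible for erasures. Our argument also needs a constant erasure rate, so it gives no bound for refuting random 3-CNFs.

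## A Proof of Lemma 3.3

We use analytic continuation of the noise operator, as in [12]. On one coordinate, let $T_\zeta$ fix even functions and multiply odd functions by $\zeta$. For $\zeta\in[0,1]$ this is an averaging operator. We claim that $T_\zeta U$ is a contraction on complex $L^q$ for all $\zeta$ in a complex neighborhood of $[0,1]$.

Near the constant functions, normalize $\phi=1+\phi_0$ with $\mathbb E\phi_0=0$. Then
$$\mathbb E|\phi|^q=1+\tfrac q2\,\mathbb E\big[(q-1)(\operatorname{Re}\phi_0)^2+(\operatorname{Im}\phi_0)^2\big]+O(\|\phi_0\|^3).$$
The operator $T_\zeta U$ preserves constants and means. For $\zeta\in[0,1]$ it multiplies the quadratic term by at most $\rho^2<1$. It therefore shrinks that term by a fixed factor for nearby complex $\zeta$ as well.

Away from the constants, connectedness and strict convexity give $\|U\phi\|_q<\|\phi\|_q$, and compactness completes the claim. Both arguments are uniform over a compact family of laws with fixed support. By Fubini's theorem, $(T_\zeta U)^{\otimes m}$ is also a contraction.

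Take the neighborhood to be convex, symmetric about the real axis, and contained in $\{|\zeta|<2\}$. Let $\psi$ map the unit disc conformally onto it, with real Taylor coefficients, $\psi(0)=0$, and $\psi(s_0)=1$ for some $0<s_0<1$. Let $W$ be the degree-$t$ Taylor polynomial of $s\mapsto T_{\psi(s)}^{\otimes m}$, evaluated at $s_0$. Its multipliers are
$$w_d=\sum_{j\le t}s_0^j\,[s^j]\psi(s)^d .$$
These have the stated properties. By Cauchy's estimate, the error has operator norm at most $s_0^{t+1}/(1-s_0)$. ∎

## B Proof of Lemma 3.4

By first averaging $h$ to an intermediate level, we may assume $a>0$. Let $n$ be a power of two, chosen below. Take levels $a=a_0<a_1<\dots<a_{2n}=a'$ with constant ratio $a_j/a_{j+1}=1-p$.

Given $y=z^{a_j}$, we can generate $z^{a_0}$ as follows. Choose uniform signs $\sigma_i$ and a $j\times m$ array $e$ of independent bits of mean $p$. Replace each zero $y_i$ by $\sigma_i$ if column $i$ of $e$ contains a one.

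Let $\Phi_j(y)$ be $\sqrt h$ of the resulting string, regarded as a function of $(\sigma,e)$. Expand it in the orthonormal product basis for $e$, with coefficients in $L^2(\sigma)$. The squared norms of the coefficients give weights to the subsets of the array. Their sum is $\mathbb E[h\mid y]\le1$.

For a subset, let $N_i$ count its cells in the first $i$ rows. For $j=1,2,4,\dots,n$, say that it *passes at $j$* if
$$N_j\le L_j:=4j\log_2^2j .$$
Let $A_j(y)$ be the weight of the subsets that pass at all checkpoints up to $j$. Let $R_j(y)$ be the weight of those that first fail at $j$.

Parseval's identity in the new rows gives $\mathbb E[A_{j/2}\mid z^{a_j}]=A_j+R_j$. Here we use that the signs at coordinates which are still erased remain uniform. Therefore
$$\mathbb E[h\mid z^{a_n}]=A_n+\sum_j\mathbb E[R_j\mid z^{a_n}].\tag{16}$$

*The remainders are small pointwise.* The function $R_1$ is an average of variances of functions with values in $[0,1]$, so $R_1\le1/4$.

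For $j\ge2$, the weights are invariant under permuting each column separately. Fix the number of cells in each column, with total $k>L_j$. Then $N_{j/2}$ is a sum of independent hypergeometric variables, with mean $k/2$. By Hoeffding's inequality [9],
$$\Pr[N_{j/2}\le L_{j/2}]\le\exp\Big(-\frac{(k-2L_{j/2})^2}{2k}\Big)\le e^{-2j}.$$
Thus $R_j\le\rho_j$, where $\rho_1=1/4$ and $\rho_j=e^{-2j}$ for $j\ge2$.

Apply (16) again to each $R_j/\rho_j$, starting from level $a_j$. Continue in this way as long as the starting index is below $n$. Since $\sum_j2^j\rho_j<1$, the remainders left at the end have total weight at most $2^{-n}$. The terms of type $A_n$ have total weight at most $2$.

*Approximating a term $A_n$.* Write $A_n(y)=\|B(y)\|^2$, where $B=\Pi\Phi_n$ and $\Pi$ projects onto the subsets that pass. Each such subset meets at most $L_n$ columns.

Let $\mathcal N$ resample each column of $e$ with probability $1/2$. It multiplies a component meeting $d$ columns by $2^{-d}$. So $B=\Pi'\mathcal N\Phi_n$, where $\Pi'$ does not depend on $y$ and has norm at most $2^{L_n}$.

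Now $\mathcal N\Phi_n=U^{\otimes m}\sqrt h$ for the following pair. The variable $\xi'$ consists of $y_i$, $\sigma_i$ and the OR of column $i$. The variable $\xi$ is the symbol generated after resampling. This pair is connected, because $y_i=0$ permits both $\xi=0$ and $\xi=\sigma_i$. Over all starting indices, its law stays in a compact family with fixed support.

Apply Lemma 3.3 with $q=8$, with $t=\lfloor T/4\rfloor$, and with the involution that negates $y_i$. Since $W$ commutes with $\Pi'$,
$$\|B-WB\|_{L^8(y;\,L^2)}\le C\,2^{L_n}e^{-cT}.$$
Choose $n=\Theta(T/\log^2T)$ with $L_n\le cT/2$. Then $\|WB\|^2$ is nonnegative, has degree at most $T/2$, and is within $e^{-\Omega(T)}$ of $A_n$ in $L^4$.

Finally, take conditional expectations of these approximations to level $a'$ and add them with their weights. This preserves nonnegativity and degree. The total error is $2^{-n}+e^{-\Omega(T)}$, which is tiny. ∎
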